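# Off-Policy Networked Multi-Agent Reinforcement Learning Without the Joint Action: A Threshold Between Quadratic and Cubic Critics

Claude

*Autonomous unpublished manuscript*

**Abstract—** Networked actor-critic methods with an action-value critic usually let every agent read the actions of all $N$ agents. We ask what can be learned when an agent knows the state and a shared random seed, but only its own action, reward and policy. We show that every known, bounded feature that is quadratic in the joint action can be estimated from three network-wide sums, without bias and with variance bounded by an absolute constant. No sparsity, symmetry or low rank is needed. Under linear Bellman completeness and feature coverage, and with unrestricted local computation, the agents can then evaluate a private target policy, or find a globally $\varepsilon$-optimal one, from off-policy data. This takes $\widetilde O(\varepsilon^{-2})$ samples and sums, with no explicit dependence on $N$ or on the action dimensions. The result fails at degree three. We construct a bounded cubic feature, satisfying the other assumptions with absolute constants, for which off-policy evaluation requires $\Omega(N^{1/3})$ bits of communication, for every interactive protocol and every sample size. The same bound holds for learning a near-optimal policy, and for learning the on-policy critic, from a log of $o(N/\sigma^2)$ samples with exploration variance $\sigma^2$.

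## I. Introduction

In networked multi-agent reinforcement learning (MARL), agents with private rewards maximize their average return by exchanging messages with neighbors. The main argument for this architecture is scalability, since no node has to hear from every agent. Zhang, Yang and Başar [1], following [2], developed an actor-critic algorithm of this kind for continuous states and actions. With Gaussian policies and a critic that is quadratic in the joint action, their actor has a closed form.

Two obstacles remain. First, each agent evaluates the critic at the joint action, so it must still hear from all $N$ agents at every step. Second, the method is on-policy. The authors of [1] would have preferred off-policy learning of deterministic policies [3], but set it aside because an agent does not know its teammates' policies. Both obstacles lead to one question: *which critics can a network learn without collecting the joint action?*

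Later work addresses these obstacles in other ways. The algorithms of [4] keep actions private by using an on-policy state-value critic. Off-policy methods multiply the agents' importance ratios [5], which can give variance exponential in $N$, or keep a copy of the joint policy at every agent [6], or use features of the joint action [7]. Scalable methods typically assume that interactions decay along a graph [8], [9], or have mean-field form [10]. The quadratic critic of [1] need have neither property.

We answer the question for bounded polynomial critics, in the worst case for each degree. There are three contributions.

1. Every bounded quadratic feature has an unbiased estimate of constant variance that uses three scalar sums and a shared seed (Theorem 1).
2. Under Bellman completeness and coverage, this gives off-policy evaluation and globally near-optimal control with no explicit dependence on $N$ in the number of samples or sums (Theorems 2 and 3). We do not bound local computation.
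3. For a certain bounded cubic feature, every protocol needs $\Omega(N^{1/3})$ bits (Theorem 4). For evaluation this holds with unlimited data. For control it holds below $\Omega(N/\sigma^2)$ samples.

Thus the concern about off-policy learning in [1] is justified for general critics, but can be overcome for bounded critics of the quadratic form used there.

Theorem 1 combines Grothendieck's inequality [11] with the sketch of Alon, Matias and Szegedy [12]. The same inequality links bounded quadratics to one-query quantum algorithms in [13], and its trilinear analogue is known to fail [14]. The closest lower bounds we know are polynomial two-party bounds for a bounded *quartic*, the XOR-lifted Forrelation function [15], [16]. Our cubic is easy if any two of its three groups of agents merge, so it needs a three-party argument. That argument is the main technical contribution.

## II. Preliminaries

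This section gives the model and then shows how a network evaluates a quadratic function. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $C$ for absolute constants that may change between lines.

### A. Networked MARL with Private Actions

**Definition 1.** *[Networked MDP with Private Actions] The state $s$ lies in a Borel set $\mathcal S\subseteq\mathbb R^d$. Agent $i\in[N]$ acts in the Euclidean unit ball $\mathcal A^i\subset\mathbb R^{c^i}$. Put $\mathcal A=\prod_i\mathcal A^i$ and $c=\sum_ic^i$. Given $(s_t,a_t)$, the next state has law $P(\cdot\,|\,s_t,a_t)$, and agent $i$ receives $r^i_{t+1}\in[-1,1]$ with mean $R^i(s_t,a_t)$. A log of $n$ transitions is generated by arbitrary, possibly history-dependent, behavior policies. Agent $i$ records only the states, its own actions and its own rewards. The agents share random bits independent of the log.*

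Let $\overline R=N^{-1}\sum_iR^i$. From a fixed initial state, the return of a policy is

$$J(\pi)=\liminf_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t<T}\overline R(s_t,a_t).$$

We consider two tasks, both solved from the log alone.

- In *evaluation*, agent $i$ privately holds a deterministic policy $\eta^i:\mathcal S\to\mathcal A^i$, and the agents must estimate $J(\eta)$.
- In *optimization*, each agent must output its part of a near-optimal stationary joint policy.

**Definition 2.** *[Consensus Call] In one consensus call, each agent submits an integer of absolute value at most $8c$, and all agents learn the sum.*

On a spanning tree, a call costs $O(\log c)$ bits per link. On a time-varying graph with doubly stochastic weights that contract disagreement by a factor $\rho<1$, it takes $O(\log c/(1-\rho))$ averaging steps followed by rounding.

To sum real numbers of size at most $\sqrt{11c}$, each agent multiplies its number by $\lceil\sqrt N\rceil$ and rounds it at random, without bias, to an adjacent integer. After rescaling, the error in the sum has mean zero. By Hoeffding's lemma it is sub-Gaussian with variance proxy $1/4$. All sums below are computed in this way, with independent rounding.

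### B. Quadratic Functions from Three Sums

**Theorem 1.** *[Three-Sum Estimator] Let $f(a)=a^\top Ea+F^\top a+f(0)$, with $E$ symmetric, be known to all agents, and suppose $|f|\le1$ on $\mathcal A$. If agent $i$ holds $a^i\in\mathcal A^i$, then three consensus calls give all agents the same estimate $\hat f$, with*

$$\mathbb E\hat f=f(a),\qquad \operatorname{Var}\hat f\le400,\qquad \big(\mathbb E|\hat f|^p\big)^{1/p}\le Cp\quad(p\ge1).$$

To build the estimator, the agents factor

$$E=DUD,\qquad D=\operatorname{diag}\big(\sqrt{\gamma_i}\,I_{c^i}\big),\qquad \|U\|\le1,\qquad \sum_i\gamma_i\le11. \tag{1}$$

Boundedness of $f$ alone guarantees such a factorization, and a semidefinite program finds it. With a shared vector $\zeta\in\{\pm1\}^c$ of independent fair signs, the agents compute rounded values $Y_1,Y_2,Y_3$ of

$$\sum_i\sqrt{\gamma_i}\,\langle\zeta^i,a^i\rangle,\qquad \sum_i\sqrt{\gamma_i}\,\langle(U\zeta)^i,a^i\rangle,\qquad\sum_i\langle F^i,a^i\rangle. \tag{2}$$

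They set $\hat f=Y_1Y_2+Y_3+f(0)$. The first sum also gives the action gradient that appears in the actor of [1, Corollary 1].

**Corollary 1.** *[Action Gradients] In the setting of Theorem 1, let agent $i$ also hold $u^i\in\mathbb R^{c^i}$. After one consensus call it can compute*

$$\hat g^i=2Y_1(DU\zeta)^i+2E^{i,i}(u^i-a^i)+F^i.$$

*This is an unbiased estimate of $\nabla_{a^i}f(u^i,a^{-i})$, and*

$$\sum_i\mathbb E|\hat g^i-\mathbb E\hat g^i|^2\le1500\max_ic^i.$$

All proofs are in the Appendix.

## III. Off-Policy Learning for Networked Agents

We use a linear critic $Q(s,a;\omega)=\omega^\top\phi(s,a)$ with $K$ known features. For a given $B\ge1$, let

$$\Omega=\Big\{\omega:\ \sup_{s,a}|\omega^\top\phi(s,a)|\le B\Big\}.$$

Define $V_\omega(s)=Q(s,\eta(s);\omega)$ for evaluation and $V_\omega(s)=\max_aQ(s,a;\omega)$ for optimization.

*Consensus step.* For each $t<n$, the agents use Theorem 1 to form two independent estimates $\hat\phi_t,\hat\phi'_t$ of $\phi_t=\phi(s_t,a_t)$. One further call gives an unbiased estimate $\hat r_t$ of $N^{-1}\sum_ir^i_{t+1}$.

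For evaluation, they also form an independent estimate $\hat\phi^+_t$ of $\phi(s_{t+1},\eta(s_{t+1}))$ and set $\hat V_t(\omega)=\omega^\top\hat\phi^+_t$. Agent $i$ needs only its own target policy for this. For optimization, they set $\hat V_t(\omega)=V_\omega(s_{t+1})$, which needs no communication. In either case there are at most $9K+1$ calls per transition.

*Critic step.* Each agent forms the temporal-difference vector

$$h(\omega,\mu)=\frac1n\sum_{t<n}\hat\phi_t\Big(\hat r_t-\mu+\hat V_t(\omega)-\omega^\top\hat\phi'_t\Big) \tag{3}$$

and chooses $(\hat\omega,\hat\mu)$ to minimize $|h|$ over $\Omega\times[-1,1]$. The first feature estimate acts as an instrumental variable for the second, in the spirit of [17]. Using the same estimate twice would bias (3).

*Actor step.* For optimization, agent $i$ outputs the $i$th block of

$$\hat\eta(s)\in\arg\max_{a\in\mathcal A}Q(s,a;\hat\omega).$$

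All agents break ties by the same measurable rules. Since they receive the same integers, they compute the same critic and select the same joint action. These local optimization problems can be nonconvex, and our guarantees concern samples and communication only.

## IV. Convergence Results

We first state the assumptions, then treat the critic and the actor in turn.

**Assumption 1.** *The features are measurable and linearly independent, with $\phi_1\equiv1$ and $|\phi_k|\le1$. For each state $s$, every $\phi_k(s,\cdot)$ is a polynomial of degree at most two.*

The dependence on the state is otherwise arbitrary.

**Assumption 2.** *For every $\omega\in\Omega$, the function $\overline R+PV_\omega$ lies in the span of the features. Moreover, some $(\omega^*,\mu^*)\in\Omega\times[-1,1]$ satisfies*

$$Q(\cdot,\cdot;\omega^*)=\overline R-\mu^*+PV_{\omega^*}.$$

The first condition is linear Bellman completeness [18]. The second asks for a bounded solution of the Bellman equation. Coverage is measured by

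$$\Sigma_n=\frac1n\sum_{t<n}\phi_t\phi_t^\top.$$

For $\lambda,\delta\in(0,1]$, put

$$L=\log\frac{8nK}{\delta},\qquad \varepsilon_n=\frac{CBK^{3/2}L^3}{\lambda^{3/2}\sqrt n}.$$

**Theorem 2.** *[Off-Policy Evaluation] Let Assumptions 1 and 2 hold for evaluation. Outside an event of probability $\delta$, if $\Sigma_n\succeq\lambda I$, then*

$$|\hat\mu-J(\eta)|\le\varepsilon_n.$$

**Theorem 3.** *[Off-Policy Optimization] Let Assumptions 1 and 2 hold for optimization. Outside an event of probability $\delta$, if $\Sigma_n\succeq\lambda I$, then*

$$J(\hat\eta)\ge\sup_\pi J(\pi)-2\varepsilon_n,$$

*where the supremum includes all centralized, history-dependent policies.*

Accuracy $\varepsilon$ therefore takes $\widetilde O(B^2K^3\lambda^{-3}\varepsilon^{-2})$ transitions, with $O(K)$ calls each. This is independent of $N$ and of the action dimensions whenever $B$, $K$ and $\lambda$ are. The condition on $\lambda$ is a real restriction. If independent exploration noise is the only source of variation in the log, then $\lambda$ may decrease with $N$.

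## V. Lower Bounds

We now show that the degree bound in Assumption 1 cannot be raised. The lower bound allows much more than consensus. The agents are divided into three groups, and communication within a group is free. The groups write bits on a board that everyone sees, with the next writer determined by the board and the shared randomness. Computation, randomness and the number of rounds are unrestricted. The cost is the largest number of bits written.

A *saturated Gaussian policy* adds $\mathcal N(0,\sigma^2)$ noise to a state-dependent mean and clips the result to $[-1,1]$.

**Theorem 4.** *[Cubic Critics] There are absolute constants $\kappa>0$ and $N_0$ with the following property. For every $N\ge N_0$, there are a cubic polynomial $f:[-1,1]^N\to[-1,1]$ and a division of the agents into three groups such that, with features $\phi=(1,f)$, each task below costs at least $\kappa N^{1/3}$ bits if it is to succeed with probability $2/3$ on every instance.*

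1. *Evaluating a private target policy within $\kappa$, from a log of any length.*
2. *Finding a $\kappa$-optimal stationary joint policy, from a log generated by private saturated Gaussian policies with $n\sigma^2\le\kappa N$.*
3. *Estimating within $\kappa$ the coefficient of $f$ in the behavior policy's action-value function, from a log as in task 2.*

*The bounds hold even on instances with i.i.d. state-action pairs and $\mathbb E\Sigma_n\succeq\kappa I$ that satisfy Assumption 2 with $B=1$, for evaluation in task 1 and for optimization in tasks 2 and 3.*

By Hoeffding's inequality, these instances have $\Sigma_n\succeq\kappa I/2$ with high probability once $n$ exceeds an absolute constant. Only the degree separates them from Theorems 2 and 3.

A consensus call can be simulated by writing three partial sums, using $O(\log N)$ bits. Thus $\Omega(N^{1/3}/\log N)$ calls are necessary on any network. Task 3 shows that the difficulty already affects on-policy learning of the critic. By contrast, averaging the empirical return of the behavior policy takes one call.

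*Remark 1.* Theorem 1 relies on aggregation inside the network. Let $H$ be the orthonormal Walsh–Hadamard matrix of order $m$, and split $2m$ agents' actions into blocks $x,y$. The quadratic $x^\top Hy/m$ is bounded by one. For sign vectors, distinguishing absolute value at most $1/100$ from value at least $3/5$ takes $\Omega(\sqrt m/\log m)$ coordinate queries [19]. A central controller that evaluates a private policy under this reward by polling individual agents must therefore contact that many of them. A constant number of consensus calls suffices.

*Remark 2.* We do not know whether the exponent $1/3$ is optimal. Appendix D shows that our cubic can be evaluated to any fixed accuracy with $O(\sqrt N)$ calls.

## VI. Conclusions

For bounded polynomial critics, degree two is the largest degree at which the number of consensus calls can always be made independent of the team size, given fixed critic dimension, value bound and coverage, and Bellman completeness. Quadratic critics support off-policy evaluation and global optimization without collecting the joint action or sharing the private policies. A single cubic feature can force polynomial communication. The exact exponent at degree three and above remains open.

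## Appendix

### A. Proofs of Theorem 1 and Corollary 1

Let $f_e(a)=(f(a)+f(-a))/2$. For $x,y\in\mathcal A$,

$$x^\top Ey=f_e\Big(\frac{x+y}2\Big)-f_e\Big(\frac{x-y}2\Big)\le2.$$

Also $|F^\top a|\le1$ on $\mathcal A$, since this is the odd part of $f$.

We establish (1) by applying the truncation proof of Grothendieck's inequality, as presented in [11], to vector blocks. Let $M<\infty$ be the supremum of $\mathbb E[x^\top Ey]$ over random vectors with $\mathbb E|x^i|^2\le1$ and $\mathbb E|y^i|^2\le1$ for all $i$. Only second moments matter, so we may take $(x,y)$ centered Gaussian. Then $\mathbb E|x^i|^4\le3$.

Project each block onto the ball of radius $R=3\sqrt3/4$, obtaining $\tilde x,\tilde y$. Since $(u-R)_+\le u^2/(4R)$, we have $\mathbb E|x^i-\tilde x^i|^2\le1/9$, and likewise for $y$. The identity

$$x^\top Ey=\tilde x^\top E\tilde y+(x-\tilde x)^\top Ey+\tilde x^\top E(y-\tilde y)$$

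gives $M\le2R^2+2M/3$. Hence $M\le81/8$.

Both of the following programs are strictly feasible, so semidefinite duality gives

$$\begin{aligned}&\min\Big\{\sum_i\gamma_i:\ \operatorname{diag}(\gamma_iI_{c^i})\succeq\pm E\Big\}\\&\quad=\max\big\{\operatorname{tr}E(X_+-X_-):\ X_\pm\succeq0,\ \operatorname{tr}(X_++X_-)^{i,i}=1\ \text{for all }i\big\}.\end{aligned}$$

For feasible $X_\pm$, take independent centered vectors $u,v$ with these covariances. The pair $x=u+v$, $y=u-v$ shows that the maximum is at most $M$.

Since $M<11$, there are positive rational feasible weights with sum at most $11$. Choosing the first such vector in a fixed enumeration makes the weights measurable in $E$. Then $U=D^{-1}ED^{-1}$ satisfies (1).

Every summand in (2) has size at most $\sqrt{11c}$. Before rounding, the first two sums are $\zeta^\top Da$ and $\zeta^\top UDa$, where $|UDa|^2\le|Da|^2\le11$. Their product has mean $a^\top Ea$. Given $\zeta$, the rounding errors are independent and centered, so $\hat f$ is unbiased.

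The bound $\mathbb E(\zeta^\top u)^4\le3|u|^4$ and Cauchy–Schwarz give

$$\operatorname{Var}\hat f\le3\cdot11^2+\frac{2\cdot11}4+\frac1{16}+\frac14<400.$$

Each $Y_j$ has $L^p$ norm at most $C\sqrt p$. Hölder's inequality gives the moment bound, proving Theorem 1.

For the corollary, $\mathbb E[Y_1DU\zeta]=DUDa=Ea$, which proves unbiasedness. Each row of $U$ has norm at most one, so $\mathbb E[Y_1^2(U\zeta)_j^2]\le33+1/4$. The total variance is therefore at most

$$4\Big(33+\frac14\Big)\sum_i\gamma_ic^i\le1500\max_ic^i.\qquad\blacksquare$$

### B. Proofs of Theorems 2 and 3

We may assume $n\ge KL$, since otherwise $\varepsilon_n\ge2$ and both claims are trivial. By Assumption 2 and $\phi_1\equiv1$, the Bellman residual has the form

$$e_{\omega,\mu}:=\overline R-\mu+PV_\omega-\omega^\top\phi=u(\omega,\mu)^\top\phi,$$

with $u(\omega^*,\mu^*)=0$.

Let $\mathcal F_t$ contain the log through $(s_t,a_t)$ and the randomness used for estimates with indices below $t$. Given $\mathcal F_t$, the two factors in the $t$th term of (3) are independent. Their means are $\phi_t$ and $e_{\omega,\mu}(s_t,a_t)$. Hence

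$$Z(\omega,\mu):=h(\omega,\mu)-\Sigma_nu(\omega,\mu)$$

is an average of martingale differences. We bound it uniformly.

For evaluation, $Z$ is affine in $(\omega,\mu)$. For optimization, it is an affine function plus

$$Z'(\omega)=\frac1n\sum_{t<n}\Big[\hat\phi_tV_\omega(s_{t+1})-\phi_t\,PV_\omega(s_t,a_t)\Big].$$

The affine part has at most $3K^2$ scalar coefficients. Each is an average of martingale differences with $L^p$ norm at most $Cp^2$, by Theorem 1. Burkholder's inequality bounds the $L^p$ norm of the average by $Cp^3/\sqrt n$. Taking $p=2L$ and applying Markov's inequality shows that all coefficients are at most $CL^3/\sqrt n$ in absolute value, with probability at least $1-\delta/2$.

For $Z'$, note that $\Omega$ is a ball of radius $B$ in the norm $\sup|\omega^\top\phi|$. It has a $(B/n)$-net of at most $(3n)^K$ points, and $V_\omega(s)$ is 1-Lipschitz in this norm. At a fixed point, each coordinate of the summand is conditionally subexponential with scale $CB$. The martingale Bernstein inequality and a union bound bound every coordinate on the net by $CB\sqrt{KL/n}$, with probability at least $1-\delta/4$.

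With probability at least $1-\delta/4$, all coordinates of all $\hat\phi_t$ are at most $CL$ in absolute value. Leaving the net then changes a coordinate of $Z'$ by at most $CBL/n$. Consequently,

$$\sup_\Omega|Z'|\le CBK\sqrt{L/n}.$$

Now suppose $\Sigma_n\succeq\lambda I$. Every $\omega\in\Omega$ satisfies $\lambda|\omega|^2\le\omega^\top\Sigma_n\omega\le B^2$. The preceding bounds give

$$\sup_{\omega,\mu}|Z(\omega,\mu)|\le\Delta:=\frac{CBKL^3}{\sqrt{\lambda n}}.$$

Thus $|h(\hat\omega,\hat\mu)|\le|h(\omega^*,\mu^*)|\le\Delta$, and $|\Sigma_nu(\hat\omega,\hat\mu)|\le2\Delta$. It follows that

$$\sup_{s,a}|e_{\hat\omega,\hat\mu}(s,a)|\le\frac{2\sqrt K\Delta}{\lambda}\le\varepsilon_n. \tag{4}$$

Under the target policy in evaluation, or the greedy policy in optimization, $Q(s_t,a_t;\hat\omega)=V_{\hat\omega}(s_t)$. Sum (4) along a trajectory and take expectations. The bounded value terms telescope, so the return is within $\varepsilon_n$ of $\hat\mu$. This proves Theorem 2.

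For optimization, every policy satisfies $Q(s_t,a_t;\hat\omega)\le V_{\hat\omega}(s_t)$. The same sum gives $J(\pi)\le\hat\mu+\varepsilon_n$ for every $\pi$, proving Theorem 3. $\blacksquare$

### C. Proof of Theorem 4

We construct two input distributions on which the cubic has opposite signs, show that short protocols cannot distinguish them, and embed them in the three tasks.

*1) The cubic.* Let $m=\lfloor N/3\rfloor$. Three groups of $m$ agents hold $x,y,z\in\mathbb R^m$. Any remaining agents join the first group and do not affect $f$.

There is a trilinear form $T$ with coefficients $\pm1/(9\sqrt m)$ such that

$$|T(x,y,z)|\le|x||y||z|. \tag{5}$$

To see this, start with independent fair signs as coefficients, and take a $1/6$-net of the unit sphere with at most $13^m$ points. By Hoeffding's inequality, the form exceeds $\sqrt{17m}$ in absolute value on some triple of net points with probability at most $2\cdot13^{3m}e^{-17m/2}<1$. Its supremum over unit vectors is at most twice its maximum on the net. Dividing by $9\sqrt m$ gives (5).

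Write $\langle x\rangle$ for the average of the coordinates of $x$, and set

$$f(x,y,z)=\tfrac14m^{-3/2}T(x,y,z)+\tfrac34\langle x\rangle\langle y\rangle\langle z\rangle.$$

This form is trilinear and satisfies $|f(x,y,z)|\le m^{-3/2}|x||y||z|$. On the cube,

$$|f|\le1,\qquad|\nabla f|^2\le3/m,\qquad f(\mathbf1)\ge1/2. \tag{6}$$

*2) Two input distributions.* Let $\bar z$ be the projection of $z$ onto the ball of radius $\sqrt m$. Define the $m\times m$ matrix

$$\Gamma(z)=\frac{T(\cdot,\cdot,\bar z)}{2\sqrt m}.$$

This map is odd, and (5) gives

$$\|\Gamma(z)\|\le\frac12,\qquad\|\Gamma(z)-\Gamma(z')\|\le\frac{|z-z'|}{2\sqrt m}. \tag{7}$$

For $b\in\{\pm1\}$, define $\nu_b$ as follows. Draw $z\sim\mathcal N(0,I)$. Given $z$, draw jointly Gaussian $x,y$, each standard normal, with $\mathbb E[xy^\top|z]=b\Gamma(z)$.

**Lemma 1.** *Let $[\cdot]_R$ denote coordinatewise clipping to $[-R,R]$. There are absolute constants $R\ge1$ and $\tau\in(0,1)$ such that, for large $m$, the vector*

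$$v=\frac1{2R}\big([x]_R,[y]_R,[\bar z]_R\big)\in[-\tfrac12,\tfrac12]^{3m}$$

*satisfies $bf(v)\ge\tau$ with $\nu_b$-probability at least $0.99$.*

*Proof.* The law of $\bar z$ is rotation invariant, and $\mathbb E|\bar z|^2/m\to1$. The squared coefficients of $T$ sum to $m^2/81$. Hence $\mathbb E\|\Gamma(z)\|_F^2/m\to1/324$.

By (7), $\|\Gamma(z)\|_F$ is $\frac12$-Lipschitz in $z$. The Gaussian Poincaré inequality then shows that $\|\Gamma(z)\|_F^2/m\to1/324$ in probability. Given $z$, the variable $x^\top\Gamma(z)y$ has mean $b\|\Gamma(z)\|_F^2$ and variance at most $2\|\Gamma(z)\|_F^2\le m/2$. Therefore

$$b\,m^{-3/2}T(x,y,\bar z)=\frac{2b}m\,x^\top\Gamma(z)y\longrightarrow\frac1{162}\quad\text{in probability}.$$

Let $\delta_R^2=\mathbb E(\xi-[\xi]_R)^2$ for a standard normal scalar $\xi$. Clip the three arguments one at a time. By (5) and Cauchy–Schwarz conditional on $z$, the expected absolute change in $m^{-3/2}T$ is at most $3\delta_R$. Here we used that $x,y$ are each standard normal given $z$, and that $|\bar z_k|\le|z_k|$.

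Choose $R$ so that this change exceeds $1/648$ with probability at most $1/200$. Finally, $\langle[x]_R\rangle\to0$ in probability, so the second term of $f(v)$ tends to zero. The claim follows with $\tau=(2R)^{-3}/2592$. $\blacksquare$

*3) Short protocols cannot find the sign.*

**Lemma 2.** *For any deterministic three-party protocol of cost $\ell$, the transcript laws under $\nu_+$ and $\nu_-$ are within total variation distance*

$$\frac{5(\ell+2)^{3/2}}{\sqrt m}.$$

*Proof.* We use the Gaussian level-one inequality. If $\xi$ is a standard normal vector and an event $\mathcal E$ has probability $q$, then

$$|\mathbb E[\xi\mathbf1_{\mathcal E}]|\le q\sqrt{2\log(1/q)}. \tag{8}$$

It follows from Jensen's inequality and the bound $\mathbb E[e^{t\langle u,\xi\rangle}\mid\mathcal E]\le e^{t^2/2}/q$ for unit vectors $u$. Expressions of this form are read as zero at $q=0$.

*Step 1: The probability of a rectangle changes slowly with $z$.* Fix measurable $A_1,A_2\subseteq\mathbb R^m$. Let $G(\Gamma)$ be the probability of $A_1\times A_2$ for standard jointly Gaussian $x,y$ with cross-covariance $\Gamma$, where $\|\Gamma\|<3/4$.

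Write $x=x'+\xi/2$ and $y=y'+\xi'/2$. Here $\xi,\xi'$ are standard normal and independent of each other and of $(x',y')$. The latter pair has marginal covariances $\frac34I$ and cross-covariance $\Gamma$. Put

$$\psi_j(u)=\Pr(u+\xi/2\in A_j).$$

Then $G=\mathbb E[\psi_1(x')\psi_2(y')]$. Each $\psi_j$ is smooth with bounded derivatives, and $\nabla\psi_j(u)=2\mathbb E[\xi\mathbf1\{u+\xi/2\in A_j\}]$. By (8),

$$|\nabla\psi_j|\le2\psi_j\sqrt{2\log(1/\psi_j)}.$$

Gaussian integration by parts (Price's identity [20]) gives, for any matrix $W$,

$$\frac d{dt}G(\Gamma+tW)\Big|_{t=0}=\mathbb E\big[\nabla\psi_1(x')^\top W\nabla\psi_2(y')\big].$$

Using $2\sqrt{\alpha\beta}\le\alpha+\beta$ and then concavity of $u\log(1/u)$, the absolute value is at most

$$4\|W\|\,\mathbb E\Big[\psi_1\psi_2\log\frac1{\psi_1\psi_2}\Big]\le4\|W\|\,G\log\frac1G.$$

By (7), the function $g(z)=G(\Gamma(z))$ is Lipschitz and satisfies, almost everywhere,

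$$|\nabla g(z)|\le\frac2{\sqrt m}\,g(z)\log\frac1{g(z)}. \tag{9}$$

*Step 2: Rotate $z$ into $-z$.* Each transcript $\Pi$ corresponds to a box $A_1^\Pi\times A_2^\Pi\times A_3^\Pi$. There are at most $2^\ell$ boxes, and they partition the input space. Let $g_\Pi$ be the function from Step 1 for the first two sides of the box. Since $\Gamma$ is odd,

$$\Pr_{\nu_b}(\Pi)=\mathbb E\big[\mathbf1\{z\in A_3^\Pi\}\,g_\Pi(bz)\big].$$

Take an independent $w\sim\mathcal N(0,I)$, and define

$$z_t=z\cos t+w\sin t,\qquad\dot z_t=-z\sin t+w\cos t.$$

The quantity $P_t(\Pi)=\mathbb E[\mathbf1\{z\in A_3^\Pi\}g_\Pi(z_t)]$ is the transcript probability under $\nu_+$ at $t=0$, and under $\nu_-$ at $t=\pi$. Since $g_\Pi$ is Lipschitz and $z_t$ has a density,

$$P_\pi(\Pi)-P_0(\Pi)=\int_0^\pi\mathbb E\big[\mathbf1\{z\in A_3^\Pi\}\langle\nabla g_\Pi(z_t),\dot z_t\rangle\big]\,dt. \tag{10}$$

Fix $t$ and condition on $z_t=u$. Then $\dot z_t$ is standard normal and $z=u\cos t-\dot z_t\sin t$. Set

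$$q_\Pi(u)=\Pr(z\in A_3^\Pi\mid z_t=u),\qquad p_\Pi(u)=g_\Pi(u)q_\Pi(u).$$

By (8) and (9), the conditional expectation in (10) has absolute value at most

$$\frac2{\sqrt m}\,g_\Pi\log\frac1{g_\Pi}\cdot q_\Pi\sqrt{2\log\frac1{q_\Pi}}\le\frac{2\sqrt2}{\sqrt m}\,p_\Pi\Big(\log\frac1{p_\Pi}\Big)^{3/2}. \tag{11}$$

*Step 3: Sum over transcripts.* For each $u$, the numbers $p_\Pi(u)$ sum to one. Indeed, they are the probabilities of the boxes when $(x,y)$ has cross-covariance $\Gamma(u)$ and the third input is drawn independently from the conditional law of $z$.

There are at most $2^\ell$ boxes. Under this distribution, therefore,

$$\Pr\big(\log(1/p_\Pi)>\ell\log2+r\big)\le e^{-r}\qquad(r\ge0).$$

Thus $\log(1/p_\Pi)$ is stochastically dominated by $\ell\log2$ plus a unit exponential variable. Minkowski's inequality gives

$$\sum_\Pi p_\Pi\big(\log(1/p_\Pi)\big)^{3/2}\le(\ell+2)^{3/2}.$$

Sum (11), integrate in (10), and divide by two. The resulting constant is $\pi\sqrt2<5$. $\blacksquare$

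Suppose a randomized protocol guesses a uniform sign $b$ from inputs drawn from $\nu_b$ with probability at least $0.6$. After fixing its randomness, its two transcript laws have total variation distance at least $0.2$. By Lemma 2, its cost, including the announced guess, satisfies

$$\ell\ge m^{1/3}/9-2. \tag{12}$$

*4) Reduction to learning.* In every instance, the states are i.i.d. uniform on $[-1,1]$, regardless of the actions. All agents receive the same reward in $\{\pm1\}$, with mean $\theta f(a)$ for some $|\theta|\le1$.

Then $PV_\omega$ is constant, so Assumption 2 holds with $B=1$ and $Q(\cdot,\cdot;\omega^*)=\theta f$. The instances are indexed by $v\in[-\frac12,\frac12]^{3m}$ with $|f(v)|\ge\tau$, and agent $i$ knows $v^i$. Given inputs from $\nu_b$, each group computes its block of the vector $v$ in Lemma 1 without communication.

*Task 1.* Take $\theta=1$ and the target policy $\eta^i\equiv v^i$. Under the behavior policy, every agent plays $\operatorname{sign}(s_t)$. Then $\mathbb E\Sigma_n\succeq I/4$ by (6).

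The log does not depend on $v$, so the groups can generate it from shared randomness. Since $J(\eta)=f(v)$, an estimate with error below $\tau$ reveals $b$ on the event of Lemma 1. Announcing its sign takes one bit and succeeds with probability at least $0.99\cdot2/3>0.6$. Thus (12) applies.

*Tasks 2 and 3.* Take

$$\theta=\frac{\tau}{2f(v)},\qquad\text{so that}\qquad\frac\tau2\le|\theta|\le\frac12.$$

Agent $i$ chooses $u^i$ with $\mathbb E[u^i+\sigma\xi]_1=v^i$, which is possible by continuity. It plays

$$a^i_t=\operatorname{sign}(s_t)\,\tilde a^i_t,\qquad\tilde a^i_t=[u^i+\sigma\xi^i_t]_1,$$

with independent standard normal $\xi_t^i$. This is a saturated Gaussian policy. Multilinearity, the Gaussian Poincaré inequality and (6) give

$$\mathbb Ef(\tilde a_t)=f(v),\qquad\operatorname{Var}f(\tilde a_t)\le3\sigma^2/m.$$

Since $f$ is odd, $\mathbb Ef(a_t)=0$. Also $\mathbb Ef(a_t)^2\ge\tau^2$, so $\mathbb E\Sigma_n\succeq\tau^2I$.

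Compare the true log with a simulated one whose rewards have mean $\operatorname{sign}(s_t)\tau/2$, independently of the exploration noise. The groups can generate this simulated log from their blocks of $v$ and shared randomness.

The Kullback–Leibler divergence between sign variables of means $\alpha$ and $\beta$ is at most $(\alpha-\beta)^2/(1-\beta^2)$. The divergence between the two logs is therefore at most

$$n\cdot\frac43\,\theta^2\operatorname{Var}f(\tilde a_t)\le\frac{n\sigma^2}m.$$

If $n\sigma^2\le m/200$, Pinsker's inequality bounds their total variation distance by $0.05$.

In task 3, the coefficient to be estimated is $\theta$. An error below $\tau/2$ reveals its sign, which is $b$ on the event of Lemma 1.

In task 2, the optimal return is at least $|\theta|/2$ by (6). A policy that is $\tau/16$-optimal therefore satisfies $\operatorname{sign}(\theta)\,\mathbb Ef(a)\ge3/8$. The first term of $f$ is at most $1/4$ in absolute value. Writing the policy's action as $a=(a_{(1)},a_{(2)},a_{(3)})$, we obtain

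$$\operatorname{sign}(\theta)\,\mathbb E\big[\langle a_{(1)}\rangle\langle a_{(2)}\rangle\langle a_{(3)}\rangle\big]\ge\frac16.$$

The groups now draw 400 states from shared randomness. At each state, each group samples its learned policy and announces a random sign whose mean is its average action. By Hoeffding's inequality, the majority of the 400 products of three signs equals $\operatorname{sign}(\theta)$ with probability at least $0.99$. This uses 1200 extra bits.

In either task, running the learner on the simulated log thus identifies $b$ with probability at least

$$0.99\Big(0.99\cdot\frac23-0.05\Big)>0.6.$$

By (12), the learner's cost is at least $m^{1/3}/9-C$. Choosing $\kappa$ small enough and $N_0$ large enough proves all three claims. $\blacksquare$

### D. The Upper Bound in Remark 2

Let $(x,y,z)$ lie in the cube. Using $j$ calls, compute rounded values $X_l$ of $\zeta_l^\top x$ for independent shared sign vectors $\zeta_l$. All agents then know the unbiased estimate

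$$\hat x=\frac1j\sum_{l=1}^jX_l\zeta_l,\qquad\mathbb E|\hat x|^2\le m+\frac{2m^2}j.$$

The linear form $f(\cdot,y,z)$ has norm at most $m^{-1/2}$. Hence $f(\hat x,y,z)$ has mean $f(x,y,z)$ and variance at most $4/j$.

Given $\hat x$, the function $f(\hat x,\cdot,\cdot)$ is a known quadratic bounded by $|\hat x|/\sqrt m$ on the cube. Averaging $j$ rescaled applications of Theorem 1 gives total mean squared error $O(1/j+m/j^2)$. Thus $O(\sqrt N)$ calls give any fixed accuracy. $\blacksquare$
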